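# The Price of Statistical Robustness in Utility Preference Robust Optimization Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator is quantitatively statistically robust if its law is a Lipschitz function of the data distribution under the Kantorovich metric. Guo and Xu proved this property for the sample average estimator of the optimal value of a utility preference robust optimization (PRO) model with a uniformly Lipschitz integrand. That estimator can need far more data than the best one. We determine how much data robustness itself costs, in the worst case over models of fixed data dimension and up to a logarithm. Suppose that the data lie in a closed subset of $\mathbb R^k$, the integrand has Lipschitz modulus $L_0$, and some estimator attains accuracy $\epsilon$ from $n$ observations under every distribution with finite mean on that set. Then for every $N\ge Cn\log\log(16n)$ there is an $N$-sample estimator of accuracy $5\epsilon$ whose law has Lipschitz constant $L\le CL_0(1+kn^2/N)$. Conversely, for $\epsilon=1/100$ and every large $n$, there is such a model with $k=L_0=1$ in which every estimator of accuracy $5\epsilon$, randomized or not, has $L\ge cn^2/(N\log(e+N/n))$. Keeping $L$ bounded can therefore nearly square the sample size. We also give a fixed model in which no sequence of estimators with bounded $L$ attains the minimax rate.

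**Keywords.** PRO, quantitative statistical robustness, sample complexity, minimax lower bound, finite de Finetti theorem

## 1 Introduction

The subject of this paper is the utility preference robust optimization (PRO) problem

$$\vartheta(P):=\max_{x\in X}v(x,P),\qquad v(x,P):=\inf_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))].\tag{1.1}$$

Here $X$ is a compact set of decisions, $f$ is a continuous payoff, and $\xi$ is a random vector in $\mathbb R^k$ with distribution $P$. The set $\mathcal U$ consists of the nondecreasing utility functions that are compatible with what is known about the decision maker, see Armbruster and Delage [1].

In practice $\vartheta(P)$ is estimated from data, and the perceived data may come from a perturbation $Q$ of $P$. Hampel [15] calls an estimator robust if its law changes little under such a perturbation. Cont et al. [7] and Krätschmer et al. [19] develop this notion for risk measures. Guo and Xu [12] bring it to (1.1) and make it quantitative. They show that if $u(f(x,\cdot))$ has Lipschitz modulus $L$ for all $x$ and $u$, then the sample average approximation (SAA) estimator $A=\vartheta(P_N)$ satisfies

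$$\mathsf{dl}_K\big(\mathcal L_P(A),\mathcal L_Q(A)\big)\le L\,\mathsf{dl}_K(P,Q)\tag{1.2}$$

for every sample size $N$. In this formula $P_N$ is the empirical measure, $\mathsf{dl}_K$ is the Kantorovich metric, and $\mathcal L_P(A)$ is the law of $A$ when the data come from $P$. Similar inequalities have since been obtained for risk measures [25] and learning models [13].

Inequality (1.2) says that perceived data and real data give similar answers. A reliable answer must also be close to $\vartheta(P)$. The SAA value is biased [20], and in large problems the bias can dominate. This has led to debiased estimators [14], and to estimators of optimal values that need only about the square root of the data needed to find a good decision [18]. Can such efficiency be combined with (1.2)? If not, how much additional data does a given constant $L$ require?

Recent work studies related trade-offs when the estimator is constrained as a function of the sample. Chakraborty et al. [6] and Iverson et al. [16] bound the effect of replacing observations, in mean estimation and other specific problems. García Trillos et al. [10] and Jaffe et al. [17] study sensitivity to infinitesimal displacements of the observations. Lower bounds of this kind do not apply to (1.2), because an estimator can be very sensitive to its sample and still have a Lipschitz law.

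Another line of research compares contamination of the distribution with contamination of the observed sample. Following Blanc et al. [3], Blanc and Valiant [4] show that subsampling reduces the second to the first on finite domains, with a polynomial increase in sample size. They also prove a quadratic gap for support size estimation under deletions, and Canonne et al. [5] prove a polynomial gap for mean testing. These results concern a prescribed contamination level, whereas (1.2) concerns all levels, including those far below the estimation error. We know of no earlier result that determines the sample cost of (1.2).

We obtain three results. In each, accuracy is required under all distributions with finite mean on a given closed set.

- Any accurate estimator with $n$ observations can be replaced by one with $N\ge Cn\log\log(16n)$ observations that has five times the error and satisfies (1.2) with $L\le CL_0(1+kn^2/N)$ (Theorem 3.1). No regularity of the original estimator is needed, and the bound does not depend on the size of $X$ or $\mathcal U$. Under a second order growth condition there is a corresponding result for optimal solutions (Corollary 3.1).

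- The term $n^2/N$ is necessary up to a factor $\log(e+N/n)$, already for concave models with scalar data and two utility functions (Theorem 4.1 and Corollary 4.1). The bound covers all estimators, including randomized and discontinuous ones. For estimators that are Lipschitz in the sample, it holds without the logarithm.

- For every integer $p\ge11$ there is a fixed model in which accuracy $\epsilon$ is attainable with $O(\epsilon^{-p})$ observations, whereas estimators satisfying (1.2) with a fixed $L$ need $\epsilon^{-(2p-10)}$ observations, up to a logarithm (Theorem 5.1).

Section 2 gives the definitions and a benchmark for SAA. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats convergence rates in a fixed model.

## 2 Problem setup

Let $\Xi\subset\mathbb R^k$ be nonempty and closed, and let $\mathscr P_1(\Xi)$ be the set of probability measures on $\Xi$ with finite mean. We use the Euclidean norm $\|\cdot\|$ for data and the maximum norm $|\cdot|$ for estimates in $\mathbb R^m$. The Kantorovich distance is the infimum of the expected distance over all couplings. Total variation distance takes values in $[0,1]$, and $\mathrm{KL}$ denotes relative entropy. The letters $c,C$ denote positive absolute constants.

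**Assumption 2.1** *The quantities in (1.1) are finite on $\mathscr P_1(\Xi)$, and there is $L_0>0$ such that*

$$|u(f(x,\xi))-u(f(x,\xi'))|\le L_0\|\xi-\xi'\|,\qquad\forall x\in X,\ u\in\mathcal U,\ \xi,\xi'\in\Xi .$$

This is the Lipschitz condition of [12, Theorem 4.2]. It makes $v(x,\cdot)$ and $\vartheta$ Lipschitz with modulus $L_0$ under $\mathsf{dl}_K$.

An *$N$-sample estimator* is a measurable, possibly randomized, map $A:\Xi^N\to\mathbb R^m$. We write $\Pr_P$ for probabilities when its input has law $P^{\otimes N}$. For $s,s'\in\Xi^N$, let $\rho(s,s'):=\frac1N\sum_{i=1}^N\|s_i-s_i'\|$.

**Definition 2.1** *Let $T:\mathscr P_1(\Xi)\to\mathbb R^m$. An estimator $A$ is*

*(a) $\epsilon$-accurate for $T$ if $\Pr_P(|A-T(P)|>\epsilon)\le 1/10$ for all $P\in\mathscr P_1(\Xi)$;*

*(b) $L$-robust if (1.2) holds for all $P,Q\in\mathscr P_1(\Xi)$;*

*(c) $L$-stable if it is deterministic and $|A(s)-A(s')|\le L\rho(s,s')$ for all $s,s'\in\Xi^N$.*

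An $L$-stable estimator is $L$-robust, as one sees by coupling the observations optimally one at a time. This is the content of [12, Lemma 4.1]. Under Assumption 2.1, SAA is $L_0$-stable.

The following benchmark is a standard resampling argument, see Diaconis and Freedman [8] and Shalev-Shwartz et al. [23].

**Proposition 2.1** *Under Assumption 2.1, suppose that $\vartheta$ has an $\epsilon$-accurate $n$-sample estimator. Then $\vartheta(P_N)$ is $2\epsilon$-accurate for $N\ge75n^2$.*

**Proof.** The median of three independent runs uses $3n$ observations and fails with probability at most $0.028$. Apply it to $3n$ draws from $P_N$. The drawn indices are distinct except with probability at most $9n^2/(2N)\le0.06$. So the output misses $\vartheta(P)$ by more than $\epsilon$ with probability at most $0.088$. Given $P_N$, it is within $\epsilon$ of $\vartheta(P_N)$ with probability at least $0.972$. Hence $\Pr_P(|\vartheta(P_N)-\vartheta(P)|>2\epsilon)\le0.088/0.972<0.1$. ■

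It remains to understand sample sizes between $n$ and $n^2$.

## 3 From accuracy to statistical robustness

### 3.1 A finite de Finetti theorem

We begin with a de Finetti bound in terms of relative entropy to a product measure. The idea of conditioning on some of the coordinates is well known, see Berta et al. [2] and the references there.

**Lemma 3.1** *Let $N\ge2n$, and let $Z_1,\dots,Z_N$ be exchangeable random elements of a Polish space. Suppose that their law has relative entropy at most $H<\infty$ with respect to $\nu^{\otimes N}$, where $\nu$ is a probability measure. Let $\mu_n$ be the law of $(Z_1,\dots,Z_n)$. Then*

*(i) $\mathrm{KL}(\mu_n\,\|\,\nu^{\otimes n})\le nH/N$;*

*(ii) there is a random probability measure $\Lambda$, whose mean is the law of $Z_1$, such that $\mu_n$ is within $2n\sqrt H/N$ of $\mathbb E[\Lambda^{\otimes n}]$ in total variation.*

**Proof.** For $0\le j<N$, let $\Lambda_j$ be the conditional law of $Z_{j+1}$ given $Z_1,\dots,Z_j$, and let $h_j:=\mathbb E\,\mathrm{KL}(\Lambda_j\|\nu)$. The chain rule gives $\sum_jh_j\le H$. By exchangeability, $\Lambda_j=\mathbb E[\Lambda_{j+i}\mid Z_1,\dots,Z_j]$, and therefore

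$$h_{j+i}-h_j=\mathbb E\,\mathrm{KL}(\Lambda_{j+i}\|\Lambda_j)\ge0 .$$

Thus $h_j$ is nondecreasing, which proves (i).

Let $r:=\lfloor N/(2n)\rfloor\ge N/(4n)$. Monotonicity gives $h_{rn}\le2H/N$. Hence some $j\in\{0,n,\dots,(r-1)n\}$ satisfies $h_{j+n}-h_j\le8Hn/N^2$. For this $j$, consider the conditional law of $(Z_{j+1},\dots,Z_{j+n})$ given $Z_1,\dots,Z_j$. Its expected relative entropy with respect to $\Lambda_j^{\otimes n}$ is

$$\sum_{i=0}^{n-1}(h_{j+i}-h_j)\le 8Hn^2/N^2 .$$

Convexity and Pinsker's inequality give (ii) with $\Lambda=\Lambda_j$. ■

### 3.2 Construction of a robust estimator

In this subsection $T:\mathscr P_1(\Xi)\to\mathbb R^m$ satisfies

$$|T(P)-T(Q)|\le\epsilon+L_0\,\mathsf{dl}_K(P,Q),\qquad\forall P,Q\in\mathscr P_1(\Xi),\tag{3.1}$$

for some $\epsilon,L_0>0$, and $A$ is an $\epsilon$-accurate $n$-sample estimator of $T$.

We run $A$ on a noisy subsample. Let $\zeta_1,\zeta_2,\dots$ be independent with density proportional to $e^{-\|z\|}$ on $\mathbb R^k$, so that $\mathbb E\|\zeta_i\|=k$. As in differential privacy [9], the useful property is that a shift by $w$ changes the log-density of $h\zeta_i$ by at most $\|w\|/h$. Let $\mathrm{pr}:\mathbb R^k\to\Xi$ be a Borel nearest point map. It satisfies $\|\mathrm{pr}(y)-\xi\|\le2\|y-\xi\|$ for $\xi\in\Xi$.

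For $s\in\Xi^N$ and $\delta>0$, let $\nu_{s,\delta}$ be the law of

$$A\big(\mathrm{pr}(s_{I_1}+h\zeta_1),\dots,\mathrm{pr}(s_{I_n}+h\zeta_n)\big),\qquad h:=5000\,n^2\delta/N,$$

where $I_1,\dots,I_n$ are uniformly random distinct indices. Put

$$\Gamma:=20L_0\,(1+5000\,kn^2/N).$$

**Lemma 3.2** *Let $N\ge2n$, $\delta>0$ and $P\in\mathscr P_1(\Xi)$. There is a closed set $G_\delta(P)\subset\Xi^N$ with $P^{\otimes N}(G_\delta(P))\ge1-e^{-N/(5000n)}$ such that*

$$\nu_{s',\delta}\big(\{t:|t-T(P)|\le4\epsilon+\Gamma\delta\}\big)\ge0.55\tag{3.2}$$

*whenever $s\in G_\delta(P)$ and $\rho(s,s')<\delta$.*

**Proof.** The left side of (3.2) is continuous in $s'$, because translation of the noise density is continuous in $L^1$. So the set $F$ on which (3.2) fails is open in $\Xi^N$. Let $E$ be the open set of samples at distance less than $\delta$ from $F$, and let $G_\delta(P)$ be its complement. Using a countable dense subset of $F$, choose a Borel map $s':E\to F$ with $\rho(s,s'(s))<\delta$.

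Suppose that $\beta:=P^{\otimes N}(E)>e^{-N/(5000n)}$. Draw $\xi=(\xi_1,\dots,\xi_N)$ from $P^{\otimes N}$ conditioned on $E$, and set $Y_i:=s'(\xi)_i+h\zeta_i$. Then permute the pairs $(\xi_i,Y_i)$ uniformly at random, keeping the same notation. Since $s'(\xi)\in F$,

$$\Pr\big(|A(\mathrm{pr}(Y_1),\dots,\mathrm{pr}(Y_n))-T(P)|\le4\epsilon+\Gamma\delta\big)<0.55.\tag{3.3}$$

Let $\nu$ be the law of $(\eta,\eta+h\zeta_1)$, where $\eta\sim P$ is independent of $\zeta_1$. Both before and after the permutation, the pairs have density at most $\beta^{-1}e^{N\delta/h}$ with respect to $\nu^{\otimes N}$. Their relative entropy is therefore at most

$$\frac N{5000n}+\frac{N^2}{5000n^2}\le\frac{N^2}{2500n^2}.$$

By Lemma 3.1(ii), the law of the first $n$ pairs is within $0.04$ of some $\mathbb E[\Lambda^{\otimes n}]$. Let $P'$ be the first marginal of $\Lambda$, and let $Q'$ be the image of its second marginal under $\mathrm{pr}$. Both belong to $\mathscr P_1(\Xi)$ almost surely, and

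$$\mathbb E\,\mathsf{dl}_K(P',Q')\le2\,\mathbb E\|\xi_1-Y_1\|\le2(\delta+kh).$$

By Markov's inequality, $L_0\mathsf{dl}_K(P',Q')\le\Gamma\delta$ with probability at least $0.9$.

The measure $P'$ need not be close to $P$, but accuracy forces $T(P')$ to be close to $T(P)$. Apply Lemma 3.1(i) to the $\xi_i$ alone, with $H=\log(1/\beta)$. By Pinsker's inequality, the law of $(\xi_1,\dots,\xi_n)$ is within $0.01$ of $P^{\otimes n}$. Consequently the random variable

$$\theta:=\Pr\nolimits_{P'}(|A-T(P)|\le\epsilon)$$

has mean at least $0.85$. So $\theta>0.1$ with probability at least $5/6$. On that event, accuracy at $P'$ gives $|T(P')-T(P)|\le2\epsilon$.

Together with (3.1), these bounds give $|T(Q')-T(P)|\le3\epsilon+\Gamma\delta$ with probability at least $0.73$. By accuracy at $Q'$, the probability in (3.3) is then at least $0.73\cdot0.9-0.04>0.55$, a contradiction. ■

Using the lemma at several scales simultaneously gives our first main result.

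**Theorem 3.1 (Accuracy implies robustness)** *Let $T$ satisfy (3.1) and have an $\epsilon$-accurate $n$-sample estimator. For every*

$$N\ge5000\,n\log\big(10\log_2(16n)\big)$$

*there is a $5\epsilon$-accurate $N$-sample estimator of $T$ that is $L$-stable, and hence $L$-robust, with*

$$L=80L_0\Big(1+5000\,\frac{kn^2}N\Big).\tag{3.4}$$

**Proof.** We first bound the range of $T$. Divide the segment between two distributions into $2n$ equal steps. The $n$-sample laws at consecutive points are within $1/2$ in total variation. By accuracy, the values of $T$ at these points differ by at most $2\epsilon$. Hence $|T(P)-T(Q)|\le4n\epsilon$ for all $P,Q$.

Let $J:=\lceil\log_2(4n)\rceil$, $\delta_j:=2^j\epsilon/\Gamma$ and $G(P):=\bigcap_{j=0}^JG_{\delta_j}(P)$. Since $J+1\le\log_2(16n)$, we have $P^{\otimes N}(G(P))\ge0.9$. We claim that

$$|T(P)-T(Q)|\le10\epsilon+4\Gamma\rho(s,s'),\qquad\forall s\in G(P),\ s'\in G(Q).\tag{3.5}$$

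If $\rho(s,s')\ge\delta_J$, this follows from the range bound. Otherwise let $j$ be the least index with $\rho(s,s')<\delta_j$, so that $\delta_j\le\delta_0+2\rho(s,s')$. Apply Lemma 3.2 to $P$ with the pair $(s,s')$, and to $Q$ with the pair $(s',s')$. The balls of radius $4\epsilon+\Gamma\delta_j$ about $T(P)$ and $T(Q)$ both have $\nu_{s',\delta_j}$-measure above $1/2$. They intersect, which proves (3.5).

We now use McShane's extension formula [21]. For each coordinate $l$, define

$$B_l(s):=5\epsilon+\inf\big\{T_l(Q)+4\Gamma\rho(s,s'):Q\in\mathscr P_1(\Xi),\ s'\in G(Q)\big\}.$$

The infimum is finite because $T$ is bounded, and $B$ is $4\Gamma$-stable. If $s\in G(P)$, the infimum is at most $T_l(P)$, and by (3.5) it is at least $T_l(P)-10\epsilon$. Thus $|B(s)-T(P)|\le5\epsilon$ on $G(P)$. ■

**Remark 3.1** *Stability also protects against perturbations that depend on the sample. With probability at least $0.9$ over the real sample $s$, every perceived sample $\tilde s$ satisfies $|B(\tilde s)-T(P)|\le5\epsilon+L\rho(s,\tilde s)$. The theorem concerns sample size only: we do not claim that $B$ can be computed efficiently.*

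### 3.3 Optimal values and optimal solutions

**Corollary 3.1** *Let Assumption 2.1 hold, and let $N$ and $L$ be as in Theorem 3.1.*

*(i) If $\vartheta$ has an $\epsilon$-accurate $n$-sample estimator, then it has a $5\epsilon$-accurate, $L$-robust $N$-sample estimator.*

*(ii) Suppose that for some $\gamma>0$ and every $P\in\mathscr P_1(\Xi)$ there is an optimal solution $x(P)$ with*

$$v(x,P)\le\vartheta(P)-\gamma\|x-x(P)\|^2,\qquad\forall x\in X.$$

*If $x(\cdot)$ has an $\epsilon$-accurate $n$-sample estimator, then it has a $5\epsilon$-accurate, $L/(4\gamma\epsilon)$-robust $N$-sample estimator with values in the ambient space of $X$.*

**Proof.** Part (i) is immediate. For Part (ii), add the growth inequalities at $P$ and $Q$ to obtain $2\gamma\|x(P)-x(Q)\|^2\le2L_0\mathsf{dl}_K(P,Q)$. Since $\sqrt t\le\epsilon+t/(4\epsilon)$, condition (3.1) holds with $L_0/(4\gamma\epsilon)$ in place of $L_0$. ■

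## 4 Lower bounds

### 4.1 A contextual PRO model

Fix an integer $D\ge1$ and a number $M\ge100$. An observation consists of a context $i\in\{1,\dots,D\}$ and an outcome $y\in\{-1,1\}$. We encode it as the real number $i\Delta+y$, where $\Delta:=4+4\sqrt{MD}$, and let $\Xi$ be the set of these $2D$ points.

A decision is a pair $x=(a,z)\in\mathbb R^D\times\mathbb R^D$ such that

$$|a_i|\le1,\qquad z_i\ge-2M,\qquad\frac1D\sum_iz_i^2\le4M .$$

One may read $a_i$ as a bet on the outcome in context $i$, and $z_i$ as a bet on the context itself. The payoff is

$$f(x,i\Delta+y):=a_iy+z_i-\kappa(x),\qquad\kappa(x):=\frac1D\sum_l\Big(a_l^2+z_l+\frac{z_l^2}{4M}\Big).\tag{4.1}$$

We have $-2\sqrt M\le\kappa\le2+2\sqrt M$, and so $f\ge-7M$. The set $\mathcal U$ consists of $u_1(t)=t$ and $u_2(t)=\min\{t+1+7M,1\}$. Thus $u_2(f)\equiv1$, and (1.1) is a concave maximization problem over a convex set. Since $|z_i|\le2\sqrt{MD}$, Assumption 2.1 holds with $L_0=1$.

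For use in Section 5, the next definitions and lemma allow $P$ to have mass outside $\Xi$. Put

$$q_i:=D\big(P\{i\Delta+1\}+P\{i\Delta-1\}\big),\qquad b_i:=D\big(P\{i\Delta+1\}-P\{i\Delta-1\}\big),$$

$$V(P):=\max_{x\in X}\Big\{\frac1D\sum_i(a_ib_i+z_iq_i)-\kappa(x)\Big\},\qquad W(P):=\min\{1,V(P)\}.$$

Then $0\le W\le1$, and $\vartheta=W$ on $\mathscr P_1(\Xi)$. Finally, let

$$\chi:=\frac1D\sum_i(q_i-1)^2,\qquad\Psi:=\frac1{4D}\sum_ib_i^2+M\chi .$$

The quantity $\Psi$ can be estimated by counting collisions, as in [11, 18].

**Lemma 4.1** *For every $P$:*

*(i) $|W(P)-\min\{1,\Psi\}|\le1/(4M)$.*

*(ii) If $n\ge4096M^4\sqrt D$, an $n$-sample estimator not depending on $P$ is within $1/M$ of $W(P)$ with probability at least $0.9$.*

*(iii) If $n\ge100DM/\eta^2$, then $|W(P_n)-W(P)|\le\eta$ with probability at least $0.9$.*

**Proof.** Part (i). The maximization separates. The maximum over $a$ is

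$$\frac1{4D}\sum_i\big[b_i^2-(|b_i|-2)_+^2\big]\ge0,$$

and $(|b_i|-2)_+\le|q_i-1|$. The unconstrained maximizer over $z$ is $z_i^*=2M(q_i-1)$, with value $M\chi$. If $M\chi\le1$, then $z^*$ is feasible and $0\le\Psi-V\le\chi/4\le1/(4M)$. If $M\chi>1$, then $z^*/\sqrt{M\chi}$ is feasible and has value $2\sqrt{M\chi}-1>1$. In that case both $V$ and $\Psi$ exceed $1$.

Part (ii). Write

$$\Psi=S_-/4+M(S_+-2\mu+1),\qquad S_+:=\frac1D\sum_iq_i^2,\quad S_-:=\frac1D\sum_ib_i^2,\quad\mu:=P(\Xi).$$

Estimate $\mu$ by its empirical frequency. Estimate $S_+$ and $S_-$ by the U-statistics with kernels $D\mathbb 1_{\{i=i'\}}$ and $Dyy'\mathbb 1_{\{i=i'\}}$, taken to be zero outside $\Xi\times\Xi$. Each kernel has second moment $DS_+$. Its conditional mean given one argument has second moment at most $D^{-1}\sum_iq_i^3\le\sqrt D\,S_+^{3/2}$. Since $S_+\le1+\Psi$, each U-statistic has variance at most

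$$\frac{4\sqrt D\,S_+^{3/2}}n+\frac{2DS_+}{n(n-1)}\le\frac{8\sqrt D}{n}(1+\Psi)^2 .$$

The resulting unbiased estimator $\hat\Psi$ has standard deviation at most $5M(1+\Psi)(\sqrt D/n)^{1/2}\le5(1+\Psi)/(64M)$. By Chebyshev's inequality, $|\hat\Psi-\Psi|\le(1+\Psi)/(4M)$ with probability at least $0.9$. On this event, considering $\Psi\le1$ and $\Psi>1$ separately gives $|\min\{1,\hat\Psi\}-\min\{1,\Psi\}|\le1/(2M)$. Now use Part (i).

Part (iii). We have $\sum_{i,y}(a_iy+z_i)^2\le10DM$. The empirical probability vector has expected squared Euclidean error at most $1/n$. The Cauchy–Schwarz and Markov inequalities give the claim. ■

### 4.2 Extrapolation of Poisson probabilities

Let $\pi_j(w):=e^{-w}w^j/j!$. We need to reproduce a Poisson law of small mean by a signed mixture of Poisson laws of larger mean. Matching Poisson mixtures is a standard device in lower bounds for property estimation [24, 26]. The combination of duality with the three lines theorem follows Polyanskiy and Wu [22].

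**Lemma 4.2** *Let $\ell\ge1$, $w_*:=1/(60\ell)$ and $0<\alpha\le w_*$. There are finitely many numbers $w_l\ge w_*$ and $\sigma_l\ne0$ such that*

$$\sum_l|\sigma_l|\le2,\qquad\sum_{j\ge0}\Big|\sum_l\sigma_l\pi_j(w_l)-\pi_j(\alpha)\Big|\le2e^{-2\ell}.\tag{4.2}$$

**Proof.** Let $H(w)=\sum_js_j\pi_j(w)$ with $|s_j|\le1$, and put $m_*:=\sup_{w\ge w_*}|H(w)|$. By Hahn–Banach separation in the space of summable sequences, it suffices to show that every such $H$ satisfies

$$|H(\alpha)|\le2m_*+e^{-2\ell}.\tag{4.3}$$

Let $\bar m:=\max\{e^{-2\ell},\sup_{w\ge0}|H(w)|\}$. The even entire function $G(z):=H(z^2)$ is bounded by $\bar m$ on the real axis, and

$$|G(z)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2(\operatorname{Im}z)^2}.$$

Apply the three lines theorem to the strips $0\le\pm\operatorname{Im}z\le\sqrt\ell$. Since $\bar m\ge e^{-2\ell}$, it gives $|G(z)|\le\bar m\,e^{4\sqrt\ell|\operatorname{Im}z|}$ there. Cauchy's estimate on circles of radius $1/(2\sqrt\ell)$ now yields $|G''|\le8e^2\ell\bar m\le60\ell\bar m$ on the real axis. As $G'(0)=0$,

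$$|H'(w)|=\frac{|G'(\sqrt w)|}{2\sqrt w}\le30\ell\bar m,\qquad w>0.$$

Hence $\sup_{w\ge0}|H(w)|\le m_*+\bar m/2$. So either $\bar m=e^{-2\ell}$ or $\bar m\le2m_*$, and (4.3) follows. ■

### 4.3 The cost of statistical robustness

Call a context *fair* if its two outcomes are equally likely, and *biased* if only one outcome can occur. When the contexts are equally likely, $\vartheta=0$ if all are fair and $\vartheta=1/4$ if all are biased.

We pass from the first situation to the second by repeating two steps. One step changes the bias of a few unusually frequent contexts, which costs little in the Kantorovich metric. The other undoes that change and biases many ordinary contexts instead, in a way that the sample almost cannot detect. An accurate estimator must register the total change, so its law must move during the cheap steps.

**Theorem 4.1 (Lower bound)** *Consider model (4.1) with $D\ge1$ and $M\ge100$. Let $A$ be a $\frac1{20}$-accurate $N$-sample estimator of $\vartheta$, possibly randomized.*

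*(i) For every $\delta>0$ there are $P,Q\in\mathscr P_1(\Xi)$ with $\mathsf{dl}_K(P,Q)\le\delta$ and*

$$\mathsf{dl}_K\big(\mathcal L_P(A),\mathcal L_Q(A)\big)\ge c\min\Big\{\frac1M,\ \frac{\delta D}{N\log(e+N/\sqrt D)}\Big\}.\tag{4.4}$$

*In particular, if $A$ is $L$-robust, then $LN\log(e+N/\sqrt D)\ge cD$.*

*(ii) If $A$ is $L$-stable, then $LN\ge D/5$.*

**Proof.** Part (i). Let $g(t):=\min\{1,10(t-0.08)_+\}$, let $F(P)$ be the expectation of $g(A)$ under $\Pr_P$, and let

$$\omega(\delta):=\sup\{|F(P)-F(Q)|:\mathsf{dl}_K(P,Q)\le\delta\}.$$

Since $g$ is $10$-Lipschitz, it suffices to bound $\omega(\delta)$ from below. Subdividing the segment from $P$ to $Q$ shows that

$$|F(P)-F(Q)|\le\big(1+\mathsf{dl}_K(P,Q)/\delta\big)\,\omega(\delta).\tag{4.5}$$

Accuracy gives

$$\vartheta(P)\le0.03\ \Rightarrow\ F(P)\le0.1,\qquad\vartheta(P)\ge0.23\ \Rightarrow\ F(P)\ge0.9.\tag{4.6}$$

With equally likely contexts, the all-fair distribution is within distance $1$ of any all-biased one. Thus

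$$\omega(\delta)\ge0.4\min\{1,\delta\}.\tag{4.7}$$

Set $\ell:=\log(e+18N/\sqrt D)$, $\alpha:=4N/D$ and $w_*:=1/(60\ell)$. If $\alpha>w_*$, then $D/(N\ell)<240$ and (4.7) implies (4.4). So assume that $\alpha\le w_*$. Take $w_l,\sigma_l$ from Lemma 4.2, and put

$$\tau_l:=\frac{\sigma_l\alpha^2}{w_l^2},\qquad J:=\Big\lceil\max\Big\{4000M,\ \frac{960N\ell}{D\delta}\Big\}\Big\rceil,\qquad\lambda:=\Big(1+\frac1J\sum_l|\tau_l|\Big)^{-1}.$$

*Step 1: the priors.* For $t\in\{0,1/J,\dots,1\}$ we construct random distributions $P_t^+$ and $P_t^-$. The contexts are treated independently, as follows.

- With probability $\lambda$, the context is *light* and has weight $\alpha$. It is then biased with probability $t$ and fair otherwise.
- With probability $\lambda|\tau_l|/J$, it is *heavy of type $l$* and has weight $w_l$. If $\sigma_l>0$, it is biased in $P_t^+$ and fair in $P_t^-$. If $\sigma_l<0$, the roles are reversed.

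Each biased context receives an independent uniformly random outcome. The probability of a context is proportional to its weight. The law of the weights is the same in all these constructions.

Given the distribution, draw from it a Poisson number $N'$ of observations, with mean equal to the total weight. This mean is at least $4N$. By Chebyshev's inequality, the event $\mathcal E:=\{N'\ge N\}$ has probability at least $1/2$ given any weights. Define

$$\Phi_t^\pm:=\mathbb E[F(P_t^\pm)\mid\mathcal E].$$

Conditioning on $\mathcal E$ changes only the law of the weights. It does so in the same way in all the constructions, with density at most $2$.

Let $r_i\ge1$ be the weight of context $i$ divided by $\alpha$, let $\bar r$ be the average of the $r_i$, and put

$$R:=\frac1D\sum_{i\text{ heavy}}r_i^2 .$$

Then $q_i=r_i/\bar r$ and $\mathbb ER=\lambda\sum_l|\sigma_l|/J\le2/J$. Hence

$$\mathbb E[R\mid\mathcal E]\le4/J.\tag{4.8}$$

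*Step 2: the two ends.* We have $1\le\bar r\le1+R$ and $\chi\le D^{-1}\sum_i(r_i-1)^2\le R$. At most a fraction $R$ of the contexts are heavy. Therefore

$$\Psi\le(M+\tfrac14)R\quad\text{if }t=0,\qquad\Psi\ge\frac{1-R}{4(1+R)^2}\quad\text{if }t=1.$$

By (4.8) and the choice of $J$, we have $R\le1/(100M)$ with conditional probability at least $0.9$. On this event, Lemma 4.1(i) gives $\vartheta\le0.03$ for $t=0$ and $\vartheta\ge0.23$ for $t=1$. By (4.6),

$$\Phi_0^+\le0.2,\qquad\Phi_1^+\ge0.8.\tag{4.9}$$

*Step 3: the cheap steps.* Construct $P_t^-$ and $P_t^+$ from the same random choices. They differ only on heavy contexts. In each of these, half of the mass moves a distance $2$. Since $r_i\ge w_*/\alpha$ for a heavy context,

$$\mathsf{dl}_K(P_t^-,P_t^+)\le\frac1D\sum_{i\text{ heavy}}r_i\le\frac{\alpha}{w_*}R .$$

By (4.8), the conditional mean of this distance is at most $960N\ell/(DJ)\le\delta$. So (4.5) gives

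$$|\Phi_t^+-\Phi_t^-|\le2\omega(\delta).\tag{4.10}$$

*Step 4: the nearly undetectable steps.* For each context, record how often each outcome appears in the Poisson sample. Before conditioning on $\mathcal E$, the $D$ records are independent and identically distributed. The number of appearances of a context has the same law in all the constructions. Given at most one appearance, fair and biased contexts produce the same law for the record.

Let $\beta_j$ be the probability that a context is biased and appears $j$ times. By the preceding observations, the total variation distance between the laws of one record under two constructions is at most $\sum_{j\ge2}|\beta_j-\beta_j'|$. For $P_t^+$ and $P_{t+1/J}^-$ and $j\ge2$,

$$\beta_j-\beta_j'=\frac\lambda J\Big[\sum_l\tau_l\pi_j(w_l)-\pi_j(\alpha)\Big]=\frac{\lambda\alpha^2}{Jj(j-1)}\Big[\sum_l\sigma_l\pi_{j-2}(w_l)-\pi_{j-2}(\alpha)\Big].$$

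By (4.2), the joint laws of all the records are within $D\alpha^2e^{-2\ell}/J$. The event $\mathcal E$ is determined by the records and has the same probability, at least $1/2$, under both laws. Conditioning on it at most doubles the distance.

Given the distribution and $\mathcal E$, the first $N$ observations in a random ordering of the Poisson sample are independent draws from that distribution. So every $\Phi_t^\pm$ is the conditional expectation of one fixed $[0,1]$-valued function of the records. It follows that

$$|\Phi_t^+-\Phi_{t+1/J}^-|\le\frac{32N^2e^{-2\ell}}{DJ}\le\frac1{10J}.\tag{4.11}$$

*Step 5: summation.* Along the chain $\Phi_0^+,\Phi_{1/J}^-,\Phi_{1/J}^+,\dots,\Phi_1^-,\Phi_1^+$, inequalities (4.9)–(4.11) give $0.6\le0.1+2J\omega(\delta)$. Thus $\omega(\delta)\ge1/(4J)$. Since $\ell\le4\log(e+N/\sqrt D)$, this proves (4.4). The bound on $L$ follows by taking $\delta$ small.

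Part (ii). Draw a sample $s$ from the all-fair distribution with equally likely contexts. Form $s'$ by replacing each outcome with the first outcome observed in the same context. Then $s'$ is distributed as a sample from a random all-biased distribution with equally likely contexts.

The $j$th observation moves with probability at most $(j-1)/(2D)$, and it then moves a distance $2$. So $\mathbb E\rho(s,s')\le N/(2D)$. By accuracy, $|A(s)-A(s')|\ge0.15$ with probability at least $0.8$. Hence $0.12\le LN/(2D)$. ■

**Corollary 4.1 (Sharpness)** *For every sufficiently large $n$ there is a concave PRO model with $k=L_0=1$ whose optimal value has a $\frac1{100}$-accurate $n$-sample estimator, and for which the following holds. Every $\frac1{20}$-accurate, $L$-robust $N$-sample estimator satisfies*

$$L\ge c\Big(1+\frac{n^2}{N\log(e+N/n)}\Big).$$

*If the estimator is $L$-stable, then $L\ge c(1+n^2/N)$.*

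**Proof.** Take $M=100$ and the largest $D$ with $4096M^4\sqrt D\le n$. Apply Lemma 4.1(ii), Theorem 4.1 and (4.7). ■

Three points about these results deserve mention.

First, the ratio of the two accuracies in Corollary 4.1 is five, as in Theorem 3.1. For fixed $k$ and $N$ in the range of that theorem, the worst-case order $1+n^2/N$ is therefore exact for stable estimators. For robust estimators it is exact up to the logarithm. We do not know the optimal logarithmic factor or the optimal dependence on $k$.

Second, the obstruction persists when Lipschitz continuity of the law is weakened to continuity uniform over these models. If $N=o(n^2/\log n)$, then (4.4) gives pairs with $\mathsf{dl}_K(P,Q)\to0$ whose estimator laws stay a fixed distance apart. The test function $g$ is bounded, so the laws also stay apart in the Prokhorov metric.

Third, these are worst-case statements. Model (4.1) has many decision variables and a support of large diameter, and robustness may cost much less in a particular model.

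## 5 Rates of uniform consistency

Guo and Xu prove uniform consistency of SAA on suitable compact sets of distributions [12, Theorem 6.1] and leave rates aside. By Proposition 2.1, if some estimator attains every accuracy $\epsilon$ from $O(\epsilon^{-p})$ observations, then SAA does so from $O(\epsilon^{-2p})$ observations. The next theorem shows that, within one fixed model, nearly this much loss can be forced on all robust estimators.

**Theorem 5.1 (Robustness can exclude the minimax rate)** *For every integer $p\ge11$ there is a PRO model with compact $X\subset\mathbb R$, closed $\Xi\subset\mathbb R$, two utility functions and $L_0=1$, together with constants $c_p,C_p>0$, such that for all sufficiently small $\epsilon$:*

*(i) $\vartheta$ has an $\epsilon$-accurate estimator using at most $C_p\epsilon^{-p}$ observations;*

*(ii) every $\epsilon$-accurate, $L$-robust $N$-sample estimator of $\vartheta$ satisfies*

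$$LN\log(e+N)\ge c_p\,\epsilon^{-(2p-10)}.$$

**Proof.** For $j\ge7$, let $M_j:=2^j$, $D_j:=M_j^{2p-10}$ and $\epsilon_j:=1/(32M_j)$. Take the model of Section 4.1 with parameters $D_j,M_j$, and call its decision set $X_j$. Scale its support by $\epsilon_j$ and translate it to a block $\Xi_j\subset\mathbb R$. Place the blocks in increasing order, with $\Xi_j$ at distance at least $1+\epsilon_j(1+2\sqrt{M_jD_j})$ from all the others. Their union $\Xi$ is closed and discrete.

For $x=(a,z)\in X_j$, define

$$f(x,\xi):=\begin{cases}\epsilon_j\,(a_iy+z_i-\kappa(x)-1)&\text{if }\xi\text{ is the point }(i,y)\text{ of }\Xi_j,\\ -1-\epsilon_j\,(\kappa(x)+1)&\text{if }\xi\in\Xi\setminus\Xi_j.\end{cases}$$

Add one decision with constant payoff $-1$. To index all these decisions by a compact subset of $\mathbb R$, write each $X_j$ as a continuous image of a Cantor set in $[2^{-j},\frac32\,2^{-j}]$, and put the additional decision at $0$. Then $f$ is continuous on $X\times\Xi$, because $\epsilon_j\max_{X_j}|\kappa+1|\to0$.

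Let $\mathcal U$ consist of $u_1(t)=t$ and $u_2(t)=\min\{0,\max\{2t+\frac12,-1\}\}$. For $x\in X_j$, the payoff is at least $-1/4$ on $\Xi_j$ and at most $-3/4$ elsewhere. So $u_2(f)$ equals $0$ on $\Xi_j$ and $-1$ elsewhere. The spacing of the blocks gives Assumption 2.1 with $L_0=1$. Writing $W_j$ for the functional $W$ of block $j$, we obtain

$$\vartheta(P)=\sup_{j\ge7}\big\{P(\Xi_j)-1+\epsilon_j(W_j(P)-1)\big\}.\tag{5.1}$$

The additional decision does not affect this formula, since the terms tend to $-1$.

Part (i). The empirical block masses have total expected squared error at most $1/n$. Thus $O(\epsilon^{-2})$ observations estimate all of them within $\epsilon/2$ with probability at least $0.95$. By (5.1), it remains to estimate every $W_j$ within $\epsilon/(2\epsilon_j)=16M_j\epsilon$.

If $16M_j\epsilon\ge1$, use the constant $1$. There are $O(\log(1/\epsilon))$ other blocks. For those with $16M_j^2\epsilon\ge1$, Lemma 4.1(ii) gives the required accuracy from $O(M_j^{p-1})=O(\epsilon^{-(p-1)})$ observations. For those with $16M_j^2\epsilon<1$, Lemma 4.1(iii) gives it from $O(M_j^{2p-11}\epsilon^{-2})=O(\epsilon^{-(p-3)})$ observations.

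One sample serves all the blocks. Taking medians over $O(\log(1/\epsilon))$ independent samples makes all these estimates correct simultaneously with probability at least $0.95$. The total sample size is $O(\epsilon^{-p})$.

Part (ii). Let $j$ be the largest index with $\epsilon_j\ge20\epsilon$, so that $M_j>1/(1280\epsilon)$. For $P$ supported on $\Xi_j$, formula (5.1) reads $\vartheta(P)=\epsilon_j(W_j(P)-1)$. Undoing the translations and the scaling of both data and output gives a $\frac1{20}$-accurate, $L$-robust estimator for model (4.1) with parameters $D_j,M_j$. Theorem 4.1(i) then yields

$$LN\log(e+N)\ge cD_j\ge c\,(1280\epsilon)^{-(2p-10)}.\qquad\blacksquare$$

**Remark 5.1** *Since $2p-10>p$, no sequence of estimators in this model both attains the minimax rate and satisfies (1.2) with a constant independent of $N$. The ratio $(2p-10)/p$ tends to $2$. So the doubling of the exponent in Proposition 2.1 cannot be replaced by any smaller universal factor, even if SAA is replaced by an arbitrary robust estimator.*
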